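# Learning Power Parities: The Gaussian Initialization Is the Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform and Gaussian initializations of equal variance are usually treated as interchangeable. We separate them exponentially. The target is the fixed function $(-1)^{\lfloor x_1^4+\dots+x_d^4\rfloor}$ on the sphere of radius $\sqrt d$. From i.i.d. uniform weights, a four-layer ReLU network learns it in polynomial time, with all layers trained by SGD on the hinge loss. If the first layer is Gaussian instead, noisy gradient descent needs exponential time to beat random guessing, for every depth, activation, loss and learning rate. Under the learning with errors assumption, noiseless SGD needs superpolynomial time as well. A separation of this kind holds for *every* symmetric sub-Gaussian law other than the Gaussian. For the Rademacher initialization with a Gaussian perturbation of size $\sigma\ge1$, the necessary and sufficient first-layer width is $\sigma^8$, up to fixed powers of $d$.

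## 1 Introduction

How much can the law of the initial weights affect what a neural network learns? Abbe, Cornacchia, Hązła and Kougang-Yombi [ACHK24] showed that it can matter a great deal. A two-layer ReLU network learns the full parity on the hypercube from Rademacher weights, while noisy gradient descent on the correlation loss needs exponential time from Gaussian weights.

Their work raises two questions. The first concerns the lower bound, which is proved for one architecture and one loss. Extensions to deeper networks and to the hinge loss are left open there. So the theorem does not tell us whether the initialization is at fault, or only its combination with these other choices. Can an initialization cause a failure that no choice of depth, loss or step size repairs?

The second question concerns the upper bound, which uses the arithmetic of sums of signs. In the experiments of [ACHK24], the advantage disappears when the Rademacher law is noticeably perturbed. This suggests that ordinary continuous laws all behave like the Gaussian. Do they?

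We answer the first question positively and the second negatively. For every symmetric sub-Gaussian law $\mu$ that is not Gaussian, we give an explicit target with two properties. A plain ReLU network initialized from $\mu$ learns it in polynomial time. No network with a dense Gaussian first layer does. One target works for all laws with nonzero excess kurtosis, including the uniform law and all Gaussian perturbations of the Rademacher law of polynomial size. Conversely, a first layer drawn from $\mu$ can imitate a Gaussian one at the price of an extra linear layer. In this sense the Gaussian is the unique weakest of these laws.

The mechanism is different from that of [ACHK24]. On the sphere, the average response of a Gaussian layer is constant. The average response of a uniform layer varies slightly, and its variation is proportional to $\sum_j x_j^4$ up to lower-order terms. One gradient step passes this average to the upper layers, which can then fit a rapidly oscillating function of it. Gaussian training cannot distinguish that function from its rotations, and exponentially many of these are nearly orthogonal.

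Our results are asymptotic. The polynomials in the positive result have very large degree. That result also uses small initial scales in the middle layers and one large first step. Our targets live on the sphere, and we make no new claim about the parity on the hypercube.

## 2 Related Work

**Learning Fixed Parities.** The closest work is [ACHK24]. Shoshani and Shamir [SS25] prove hardness of fixed parities from Gaussian weights, for one hidden layer with the linear loss and for one neuron with the squared loss. Earlier positive results use special discrete initializations [NY20, AB22].

**The Role of the Weight Law.** Infinite-width limits do not depend on the law of the hidden weight matrices [GY22, Han23]. The first layer is a known exception, because its fan-in stays equal to $d$. For ReLU kernels and spread-out inputs, this dependence vanishes as $d$ grows [TRG18]. We show that the vanishing correction can decide between polynomial and exponential training time. Our expansion of it is in the spirit of the randomized Edgeworth expansions of [KS12, Bob20].

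**Lower Bounds from Symmetry.** Rotation equivariance gives polynomial gaps in sample complexity [Ng04, LZA21, GYWB26]. Abbe and Boix-Adserà [AB22] turn equivariance into computational lower bounds, both for noisy GD and, under a cryptographic assumption, for SGD. See also [Sha18]. Our negative results follow their strategy, and use the junk flow and cross-predictability of [AS20]. What we add is a target that is hard for every rotation-equivariant method, yet easy for an ordinary network whose weights are barely non-Gaussian. Hardness results for periodic functions of a linear form appear in [Sha18, SZB21, BS26]. The use of rounding to absorb the error in learning with errors comes from [BPR12].

**Feature Learning in One Step.** Analyses based on one large gradient step are by now standard [BES+22]. Nichani, Damian and Lee [NDL23] showed that a step on a middle layer produces the first-layer kernel applied to the target. We use the same identity, with the kernel applied to the *constant* part of the residual. The labels contribute only an exponentially small amount to our first step.

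## 3 Setting and Informal Contributions

The input $x$ is uniform on $\mathbb S=\{x\in\mathbb R^d:|x|^2=d\}$. Inner products and norms of functions are taken in $L^2(\mathbb S)$. We write $z_+=\max(z,0)$, and $G$ denotes a standard Gaussian variable.

**Definition 1 (Order and Gap).** Let $\mu$ be a symmetric law of variance one. For $\xi\sim\mu$, put $\Delta_k=\mathbb E\xi^k-\mathbb EG^k$. We call $\mu$ an *$(r,\kappa,M)$-law* if $\Delta_k=0$ for $k<r$, $\Delta_r=\kappa$ with $0<|\kappa|\le M$, and
$$|\Delta_k|\le|\kappa|(Mk)^{k/2}\qquad\text{for all }k\ge1.$$

The Gaussian is determined by its moments. Hence every other symmetric sub-Gaussian law of variance one is an $(r,\kappa,M)$-law, for some even $r\ge4$ and some $\kappa,M$. The uniform law has $(r,\kappa)=(4,-6/5)$, and the Rademacher law has $(r,\kappa)=(4,-2)$.

**Definition 2 (Power Parities).** For even $r\ge4$, let
$$Q_r(z)=24\sum_{k=2}^{r/2}(-1)^k\binom{1/2}{r/2-k}\frac{(2k-3)!!}{(2k)!}\,z^{2k},\qquad F_r(x)=\sum_jQ_r(x_j).$$
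The *power parity* of order $r$ is $f_r(x)=(-1)^{\lfloor F_r(x)\rfloor}$.

The polynomial $Q_r$ has degree $r$, and $Q_4(z)=z^4$. On $\{0,1\}^d$, the formula for $f_4$ gives the usual full parity.

**Theorem 1 (Informal, Positive).** *Let $\mu$ have order $r$. A four-layer ReLU network of polynomial size, with weights drawn from $\mu$, learns $f_r$ to accuracy $1-o(1)$ in polynomially many steps of GD or SGD on the hinge loss.*

**Theorem 2 (Informal, Negative).** *Consider any network with a dense Gaussian first layer, and any loss. Noisy GD with polynomial gradient precision needs $e^{\Omega(d)}$ steps to gain an inverse-polynomial advantage on $f_r$. Assuming learning with errors is hard, noiseless SGD cannot gain such an advantage in polynomial time either.*

**Theorem 3 (Informal, Perturbed Initialization).** *From a $\sigma$-perturbed Rademacher first layer, noisy GD can learn $f_4$ with polynomial resources if and only if $\sigma\le\mathrm{poly}(d)$.*

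Throughout, $d$ is large, and $c,C>0$ denote constants that depend only on $r$ and $M$ and may change from line to line. The notation $\tilde O$ also hides powers of $\log d$. We often abbreviate $F_r,f_r$ to $F,f$.

## 4 Positive Result for Non-Gaussian Initializations

**Definition 3 (Noisy-(S)GD).** For a network $N(x;\theta)$ and a loss $L$, the iterates are
$$\theta^{t+1}=\theta^t-\gamma_t\Big(\frac1B\sum_{i=1}^B\big[\nabla_\theta L(N(x^{t,i};\theta^t),f(x^{t,i}))\big]_A+Z^t\Big).\tag{1}$$
The $x^{t,i}$ are fresh samples, and the $Z^t\sim\mathcal N(0,\tau^2I)$ are independent. The map $[\cdot]_A$ is the projection onto the ball of radius $A$. The value $B=\infty$ stands for the population average.

We use the hinge loss $L(\hat y,y)=(1-y\hat y)_+$, with derivative zero at the kink, and the network
$$h_1=(Wx+b_1)_+,\quad h_2=(Uh_1+b_2)_+,\quad h_3=(Vh_2+b_3)_+,\quad N=a\cdot h_3+b_4.$$
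Its hidden widths are $n,n_2,n_3$. Given an $(r,\kappa,M)$-law $\mu$, set
$$\delta=\kappa d^{-r/2},\quad \ell=\delta^2/d^2,\quad n_2=\lceil\ell^{-3}\rceil,\quad \eta=n_2^{-3},\quad T=n_2^5,\quad S=n_2^{11},\quad n_3=S^8,\quad \beta=S^{-20}.$$
These exponents are chosen to make the proof easy to check. Let $\hat W,\hat U,\hat V,\hat a$ have i.i.d. entries of law $\mu$, and initialize
$$W^0=\frac{S\hat W}{\sqrt{nd}},\qquad U^0=\beta^2\hat U,\qquad V^0=\frac{\hat V}{S^3n_2^{1/4}},\qquad a^0=\frac{\hat a}{\sqrt{n_3}}.$$
The biases start at $b_1=0$, $b_2=\beta\mathbf 1$, $b_3=\beta\mathbf 1$ and $b_4=-2$. All parameters are trained with the same learning rate: $\gamma_0=S^3$, and $\gamma_t=\eta S^{-3}$ for $t\ge1$.

**Theorem 4.** *Fix $r$ and $M$. Let $\mu$ be an $(r,\kappa,M)$-law, possibly depending on $d$, with $|\kappa|\ge d^{-M}$. Suppose that*
$$\kappa^{-2}d^{r+2}\le n\le S^2,\qquad S^4\le A\le\infty,\qquad S^{20}\le B\le\infty,\qquad 0\le\tau\le S^{-10}.$$
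*Then, for all large $d$,*
$$\frac1T\sum_{t=1}^T\Pr\big[f_r(x)N(x;\theta^t)\le0\big]\le d^{-1/3}.$$
*The probability is over the initialization, the training and the test input.*

In particular, the error is at most $d^{-1/3}$ at some deterministic time $t\le T=\mathrm{poly}(d)$. For $n=S^2$, the first and last layers have the usual variance $1/\text{fan-in}$.

The non-Gaussianity of $\mu$ enters through the following expansion. Let $w=(\xi_1,\dots,\xi_d)/\sqrt d$ with i.i.d. $\xi_j\sim\mu$, and define
$$\Phi(x)=\mathbb E_w\big[|w|\,|w\cdot x|\big].$$

**Proposition 1.** *For $\mu$ as in Theorem 4, we have $c\le\Phi\le1$ on $\mathbb S$. Moreover, there is a set $\mathcal T\subset\mathbb S$ of probability $1-d^{-\omega(1)}$ such that, for all $x,x'\in\mathcal T$,*
$$\Phi(x)-\Phi(x')=-\frac{\delta}{12\sqrt{2\pi}}\Big(F_r(x)-F_r(x')+\tilde O(d^{-1/2})\Big).$$

The precision is important. The function $F_r$ fluctuates on the scale $\sqrt d$, which is what makes $f_r$ hard. To predict $f_r$, we must nevertheless know $F_r$ to within $o(1)$.

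**Proof Outline of Theorem 4.** After the first step, every unit of the third layer computes a ReLU of one common feature, an empirical version of $\Phi$. The thresholds of these units are densely spread. By Proposition 1, some choice of output weights then predicts $f$. In the remaining steps the hidden layers barely move, and a perceptron argument applies, as in [NY20, ACHK24]. The details are in Appendix B.

**Remark 1.** The initial gradient alignment of [ACHK24] is exponentially small for this network (Appendix B.3). It therefore does not detect the separation, which arises from the label-independent part of the gradient.

## 5 Negative Results

### 5.1 Noisy Gradient Descent on Any Architecture

**Definition 4 (Dense First Layer).** A network has a *dense first layer* if $N(x;\theta)=\mathcal G(Wx;\psi)$, where $\theta=(W,\psi)$, $W\in\mathbb R^{n\times d}$, and $W^0$ has i.i.d. entries independent of $\psi^0$. The layer is *Gaussian* if these entries are centered Gaussians.

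The map $\mathcal G$, the law of $\psi^0$ and the loss are arbitrary. We only use the form of the gradient given by the chain rule. It equals $(ux^\top,u')$, where $u,u'$ are measurable functions of $Wx$, $\psi$ and the label.

**Theorem 5.** *Train a network with a dense Gaussian first layer on $f_r$ by (1), with $\tau>0$ and $A/\tau\le B\le\infty$. The learning rates are arbitrary and may differ between layers. For every $T$,*
$$\Pr\big[\operatorname{sgn}N(x;\theta^T)=f_r(x)\big]\le\frac12+Ce^{-cd}\Big(1+\frac{AT}{\tau}\Big),$$
*where $c,C$ depend only on $r$.*

The values $A=S^4$, $\tau=S^{-10}$ and $B=S^{20}$ are allowed in both Theorem 4 and Theorem 5. So the successful algorithm of Section 4 fails if we change only the law of $\hat W$ to a Gaussian. Changing the upper layers or the loss cannot restore it.

The proof rests on a family of rotations that respects the additive form of $F$. Split the coordinates into $D=\lfloor d/3\rfloor$ triples and at most two leftover coordinates. Let $\mathcal K$ be the set of rotations of $\mathbb R^3$ by the angle $\pi/4$, about any axis. Given $O_1,\dots,O_D\in\mathcal K$ and $s\in\{0,1\}^D$, let $O^s$ apply $O_k$ to the $k$-th triple whenever $s_k=1$. Put $f^s=f\circ O^s$.

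**Proposition 2.** *There is $\varepsilon_d\le Ce^{-cd}$ with the following properties.*

1. *For all $O_1,\dots,O_D\in\mathcal K$, all $\phi\in L^2(\mathbb S)$ and uniform $s$, we have $\mathbb E_s\langle f^s,\phi\rangle^2\le\varepsilon_d^2\|\phi\|^2$.*
2. *If $\phi$ depends only on one linear form $w\cdot x$ and one coordinate $x_j$, then $|\langle f,\phi\rangle|\le2\varepsilon_d\|\phi\|$.*
3. *For every $u>0$, we have $\Pr[\operatorname{dist}(F(x),\mathbb Z)\le u]\le2u+\varepsilon_d$.*

By part 2, the output of a two-layer ReLU network with polynomial size and weights has exponentially small correlation with $f$. This is why we use a deeper network in Section 4.

### 5.2 SGD Without Noise

Under gradient updates on samples $x^1,\dots,x^m$, the first layer always has the form $W^0+\sum_iu_i(x^i)^\top$. Hence training, and prediction at a test point $x^{m+1}$, see the inputs only through
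$$W^0x^i\quad\text{and}\quad x^i\cdot x^j,\qquad i,j\le m+1.\tag{2}$$
This remains true for batch size one, repeated passes, momentum and weight decay.

We define an *efficient Gaussian learner* to be any randomized circuit of size $\mathrm{poly}(d)$ that receives the $m$ training labels and polynomially many digits of the numbers (2), where $W^0$ has i.i.d. standard Gaussian entries.

**Assumption (Learning With Errors).** For every constant $K$, there are a modulus $q$ with $k^K\le q\le\mathrm{poly}(k)$ and an integer error law with $\Pr[|e|>qk^{-K}]=k^{-\omega(1)}$ such that the following holds. Let the secret $s\in\{0,1\}^k$ be uniform. Polynomial-size circuits have advantage $k^{-\omega(1)}$ in distinguishing independent samples $(\alpha,\alpha\cdot s+e\bmod q)$, with $\alpha$ uniform in $\mathbb Z_q^k$, from uniform samples.

This binary-secret form follows from the standard assumption of [Reg09], taken against circuits and for all polynomial modulus-to-noise ratios [BLP+13, Mic18].

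**Theorem 6.** *Under this assumption, every efficient Gaussian learner that is given noiseless examples of $f_r$ predicts $f_r(x^{m+1})$ with probability at most $\frac12+d^{-\omega(1)}$.*

### 5.3 Perturbed Initialization

Let $\mu_\sigma$ be the law of $(R+\sigma G)/\sqrt{1+\sigma^2}$, where $R$ is an independent random sign. Up to scale, this is the perturbed initialization of [ACHK24].

**Corollary 1.** *Let the target be $f_4$.*

1. *If $0\le\sigma\le\mathrm{poly}(d)$, then Theorem 4 applies to $\mu_\sigma$ with first-layer width $n=\lceil(1+\sigma^2)^4d^6\rceil$.*
2. *If $\sigma\ge1$ and the dense first layer is drawn from $\mu_\sigma$, at any scale, then Theorem 5 holds with $C\sqrt{nd}/\sigma^4$ added to its right-hand side.*

Thus, for $1\le\sigma\le\mathrm{poly}(d)$, first-layer width $O(\sigma^8d^6)$ suffices and width $\sigma^8/d^2$ does not. For superpolynomial $\sigma$, no polynomial width suffices.

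### 5.4 A Gaussian First Layer Can Be Imitated

**Proposition 3.** *Consider a run of (1) with $\tau>0$ and a dense Gaussian first layer $W\in\mathbb R^{n\times d}$. Replace $W$ by a product $W_2W_1$. Here $W_1\in\mathbb R^{m\times d}$ is frozen, with i.i.d. entries $\xi/\sqrt m$, where $\xi$ has an $(r,\kappa,M)$-law. The matrix $W_2$ has the same entry law and learning rates as $W$. Then the accuracy after $T$ steps changes by at most*
$$Cd\sqrt{(T+1)(n+A^2/\tau^2)/m}.$$

Call a task *learnable from $\mu$* if some network with a dense first layer drawn from $\mu$ reaches accuracy $1-o(1)$ under (1). Here we allow layerwise learning rates, and require $B\ge A/\tau$ and polynomial size, $T$, $A$ and $1/\tau$. Proposition 3 and Theorems 4 and 5 give the following.

**Corollary 2.** *Let $\mu$ be a symmetric sub-Gaussian law of variance one that is not Gaussian. The tasks learnable from the Gaussian form a strict subset of the tasks learnable from $\mu$.*

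## 6 Conclusion

The law of the initial weights can by itself decide whether a fixed target is learned in polynomial time. The effect needs no discrete structure in the law, since a single moment that differs from the Gaussian one is enough. On the Gaussian side, it survives every change of depth, activation and loss.

We do not know whether the positive result holds with standard scales in all layers and a constant learning rate, or whether the gap is visible at practical sizes. It would also be interesting to find an exponential gap between uniform and Gaussian weights with only one hidden layer.

## A Equidistribution: Proof of Proposition 2

Write the $k$-th triple of $x$ as $x_{[k]}=\rho_k\omega_k$, with $\omega_k$ on the unit sphere $S^2$. Let $\mathcal R$ consist of all the radii $\rho_k$ and the leftover coordinates. Given $\mathcal R$, the $\omega_k$ are independent and uniform. For $u\in\mathbb R^3$ we also write $F(u)=\sum_{j\le3}Q_r(u_j)$.

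**Lemma 1.** *There are $\rho_*\ge1$ and $c>0$ such that, for all $\rho\ge\rho_*$, $O\in\mathcal K$ and $(j,j')\in\mathbb Z^2\setminus\{0\}$,*
$$\big|\mathbb E_\omega\exp\big(i\pi(jF(\rho\omega)+j'F(\rho O\omega))\big)\big|\le e^{-c}.$$

*Proof.* Let $p(\omega)=\omega_1^r+\omega_2^r+\omega_3^r$. On $S^2$, its maximizers are the six points $\pm e_i$, and its minimizers are the eight points $(\pm1,\pm1,\pm1)/\sqrt3$. Consider the family
$$\mathcal C=\{\alpha p+\alpha'p\circ O:\ \alpha^2+\alpha'^2=1,\ O\in\mathcal K\}.$$

No member of $\mathcal C$ is constant. Indeed, $p$ and $p\circ O$ have the same positive variance, so a constant member would give $p\circ O=\pm p+\text{const}$. The minus sign would match six maximizers with eight minimizers. The plus sign would make $O$ a signed permutation matrix, which is impossible because its trace is $1+\sqrt2$.

Each $\phi\in\mathcal C$ therefore has a point of nonzero gradient. Take a thin coordinate rectangle around this point, with its long side along the gradient. On each long fiber, the derivative of $\phi$ is bounded above and away from zero, and the images of all fibers contain a common interval. So, for some $b>0$, the law of $\phi(\omega)$ dominates $b$ times Lebesgue measure on an interval of length $b$. The same argument applies, with one value of $b$, on a $C^1$-neighborhood of $\phi$. Since $\mathcal C$ is compact in $C^1(S^2)$, one value of $b$ works on a neighborhood $\mathcal C'$ of all of $\mathcal C$. For $\phi\in\mathcal C'$ and $|\zeta|\ge1$, we get
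$$|\mathbb Ee^{i\zeta\phi(\omega)}|\le1-b^2+b^2|\operatorname{sinc}(b\zeta/2)|\le e^{-c},\qquad\text{where }\operatorname{sinc}z=\frac{\sin z}{z}.$$

Finally, let $\lambda$ be the leading coefficient of $Q_r$. As $\rho\to\infty$, we have $F(\rho\,\cdot)/(\lambda\rho^r)\to p$ in $C^1$. So for large $\rho$, uniformly in $O,j,j'$, the phase in the lemma equals $\zeta\phi$ with $\phi\in\mathcal C'$ and $|\zeta|=\pi|\lambda|\rho^r\sqrt{j^2+j'^2}\ge1$. ∎

Call a triple *long* if $\rho_k\ge\rho_*$. Write $x=\sqrt d\,g/|g|$ with $g$ standard Gaussian. We have $|g|\le2\sqrt d$ except with probability $e^{-cd}$. The events $|g_{[k]}|\ge2\rho_*$ are independent and have constant probability. Hence
$$\text{among any $m$ fixed triples, at least $cm$ are long, except with probability $Ce^{-cm}$.}\tag{3}$$

The *discrepancy* of a law $\lambda$ on $(\mathbb R/2\mathbb Z)^j$ is the largest difference between $\lambda$ and the uniform law on a product of arcs. For $j\le2$ and every integer $K\ge1$, the Erdős–Turán–Koksma inequality [DT97] bounds it by
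$$C\Big(\frac1K+\sum_{0<\|k\|_\infty\le K}|\hat\lambda(k)|\Big).$$
(The usual statement for empirical measures extends to all laws by the law of large numbers.)

**Lemma 2.** *Let $I$ be a set of triples, let $O_k\in\mathcal K$ for $k\in I$, and put*
$$X=\sum_{k\in I}F(x_{[k]}),\qquad X'=\sum_{k\in I}F(O_kx_{[k]}).$$
*Condition on $\mathcal R$, and suppose that $I$ contains $m$ long triples. Then, modulo 2, both $(X,X')$ and $X'-X$ have discrepancy at most $Ce^{-cm}$.*

*Proof.* By independence and Lemma 1, all nontrivial Fourier coefficients have modulus at most $e^{-cm}$. Take $K=\lceil e^{cm/3}\rceil$. ∎

*Proof of Proposition 2.* Part 3 follows from (3) and Lemma 2, with $I$ the set of all triples.

For part 1, fix $s,s'$ and let $I=\{k:s_k\ne s'_k\}$. Then $\langle f^s,f^{s'}\rangle=\mathbb E f(x)f(Ox)$, where $O$ acts by $O_k^{\pm1}\in\mathcal K$ on the triples in $I$ and trivially elsewhere. Condition on $\mathcal R$ and on the triples outside $I$. The product $f(x)f(Ox)$ is now a function of $(X,X')$ modulo 2. It is constant on four products of arcs of equal measure, and has mean zero under the uniform law. Lemma 2 and (3) give $|\langle f^s,f^{s'}\rangle|\le Ce^{-c|I|}$.

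For independent uniform $s,s'$, we have $|I|\sim\mathrm{Bin}(D,1/2)$, so $\mathbb E\langle f^s,f^{s'}\rangle^2\le Ce^{-cd}$. By Cauchy–Schwarz,
$$\mathbb E_s\langle f^s,\phi\rangle^2=\big\langle\mathbb E_sf^s\otimes f^s,\ \phi\otimes\phi\big\rangle\le\big(\mathbb E_{s,s'}\langle f^s,f^{s'}\rangle^2\big)^{1/2}\|\phi\|^2.$$

For part 2, choose each $O_k$ so that it fixes $w_{[k]}$. At least half of the maps $O^s$ also leave $x_j$ unchanged. For these, $\phi\circ O^s=\phi$ and so $\langle f^s,\phi\rangle=\langle f,\phi\rangle$. Now apply part 1. ∎

## B Proofs for Section 4

Definition 1 implies that $\mu$ is sub-Gaussian, with a constant that depends only on $M$.

### B.1 Proof of Proposition 1

We have $\mathbb E|w|^2=\mathbb E(w\cdot x)^2=1$, so $\Phi\le1$. The bound $\mathbb E(w\cdot x)^4\le C$ gives $\mathbb E|w\cdot x|\ge c$. Together with $\mathbb E(|w|-1)^2\le C/d$, this gives $\Phi\ge c$.

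Let $\Lambda=\log d$. For complex $|s|\le1$, define
$$\varphi(s,u)=\mathbb E\exp\Big(\frac{s\xi^2}d+\frac{iu\xi}{\sqrt d}\Big),\qquad \chi_x(s,t)=\mathbb Ee^{s|w|^2+itw\cdot x}=\prod_{j=1}^d\varphi(s,tx_j).$$

**Step 1: large frequencies.** Let $\hat\mu$ be the characteristic function of $\mu$, which is real. For real $u$,
$$|\varphi(s,u)|\le|\hat\mu(u/\sqrt d)|+\frac Cd\le\Big(1+\frac{2C}d\Big)\frac{1+\hat\mu(u/\sqrt d)^2}2.$$
The function $(1+\hat\mu^2)/2$ is the characteristic function of a variable that equals $0$ or $\xi_1+\xi_2$ with equal probability. Let $\zeta\in\mathbb R^d$ have i.i.d. entries of this law. Then
$$\mathbb E_x\sup_{|s|\le1}|\chi_x(s,t)|\le C\,\mathbb E_\zeta\mathbb E_x\cos(t\zeta\cdot x/\sqrt d).$$

For $y\in\mathbb R^d$, the value of $\mathbb E_x\cos(y\cdot x)$ depends only on $|y|$. Spread $y$ evenly over the first coordinates of the triples. A coordinate of $\omega_k$ is uniform on $[-1,1]$, and $|\operatorname{sinc}z|\le e^{-c\min(z^2,1)}$. So (3) gives
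$$|\mathbb E_x\cos(y\cdot x)|=\Big|\mathbb E\prod_{k\le D}\operatorname{sinc}(|y|\rho_k/\sqrt D)\Big|\le Ce^{-c\min(|y|^2,d)}.$$
Also, $|\zeta|^2\ge d/2$ except with probability $e^{-cd}$. Therefore $\mathbb E_x\sup_s|\chi_x(s,t)|\le Ce^{-c\Lambda^2}$ for all $t\ge\Lambda$.

Let $\mathcal T$ be the set of $x\in\mathbb S$ such that:

- (i) $\|x\|_\infty\le\Lambda$;
- (ii) the empirical distribution function of $x_1,\dots,x_d$ is uniformly within $\Lambda/\sqrt d$ of that of $G$;
- (iii) $\int_\Lambda^\infty\sup_{|s|\le1}|\chi_x(s,t)|\,t^{-2}dt\le e^{-c\Lambda^2/2}$.

Each condition fails with probability $d^{-\omega(1)}$. For (i) and (ii), write $x=\sqrt d\,g/|g|$, and use Gaussian concentration and the Dvoretzky–Kiefer–Wolfowitz inequality. For (iii), use Markov's inequality. By integration by parts, for $x,x'\in\mathcal T$ and every $C^1$ function $\phi$,
$$\Big|\sum_j\phi(x_j)-\sum_j\phi(x'_j)\Big|\le2\Lambda\sqrt d\int_{-\Lambda}^\Lambda|\phi'|.\tag{4}$$

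**Step 2: small frequencies.** The Gaussian analogue of $\varphi$ is
$$\varphi_0(s,u)=(1-2s/d)^{-1/2}e^{-u^2/(2d-4s)}.$$
Expand $e^{sz^2+iuz}=\sum_kE_k(s,u)z^k$. Then
$$\varphi-\varphi_0=\sum_{k\ge r,\ k\text{ even}}E_k(s,u)\,\Delta_k\,d^{-k/2}.$$
Cauchy's estimate on the circle $|z|=\sqrt k/(1+|u|)$ gives $|E_k|\le(e^2(1+|u|)/\sqrt k)^k$. So the $k$-th term has modulus at most $|\kappa|(C(1+|u|)/\sqrt d)^k$.

For complex $|u|\le2\Lambda^2$, we thus have $\varphi-\varphi_0=\delta(E_r+\tilde O(1/d))$ and $\varphi_0=1+\tilde O(1/d)$. Since $|\delta|\le M/d^2$, it follows that
$$\log\frac{\varphi}{\varphi_0}=\delta\Big(E_r(s,u)+\frac{E(s,u)}d\Big),\qquad\text{with } E_r,E=\tilde O(1).$$
Both $E_r$ and the remainder $E$ are even and holomorphic in $u$. Their $u$-derivatives are therefore $\tilde O(|u|)$ on $|u|\le\Lambda^2$.

Let $0\le t\le\Lambda$ and $x,x'\in\mathcal T$. Then $\chi_x=\chi_0e^{\delta Y_x}$, where
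$$\chi_0=\prod_j\varphi_0(s,tx_j)=e^{s-t^2/2}\big(1+\tilde O(1/d)\big),\qquad Y_x=\sum_j\Big(E_r(s,tx_j)+\frac{E(s,tx_j)}d\Big).$$
The factor $\chi_0$ does not depend on $x$, because $|x|^2=d$. By (4), replacing $x$ with $x'$ changes each of $\sum_jE_r(s,tx_j)$ and $\sum_jE(s,tx_j)$ by $\tilde O(t^2\sqrt d)$. Also, $\delta Y_x$ and $\delta Y_{x'}$ are $\tilde O(1/d)$, so
$$e^{\delta Y_x}-e^{\delta Y_{x'}}=\delta(Y_x-Y_{x'})\big(1+\tilde O(1/d)\big).$$
Altogether,
$$\chi_x-\chi_{x'}=\delta e^{s-t^2/2}\Big(\sum_j\big[E_r(s,tx_j)-E_r(s,tx'_j)\big]+\tilde O(t^2d^{-1/2})\Big).\tag{5}$$

**Step 3: inversion.** Let $\Pi$ be the Taylor polynomial of $\sqrt z$ at $1$, of degree $J=r+2\lceil M\rceil$. Then $|\sqrt z-\Pi(z)|\le C|z-1|^{J+1}$ for all $z\ge0$. Moreover, $\mathbb E(|w|^2-1)^{2J+2}\le Cd^{-J-1}$. So replacing $|w|$ by $\Pi(|w|^2)$ changes $\Phi$ by at most $Cd^{-(J+1)/2}\le C|\delta|d^{-1/2}$. Using $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$, we get
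$$\Phi(x)-\Phi(x')=-\frac2\pi\int_0^\infty\Pi(\partial_s)(\chi_x-\chi_{x'})\Big|_{s=0}\frac{dt}{t^2}+O(|\delta|d^{-1/2}).$$

By Cauchy's estimate, the value at $s=0$ of $\Pi(\partial_s)$ applied to a holomorphic function is at most $C$ times its supremum on $|s|\le1$. Hence the range $t\ge\Lambda$ contributes $d^{-\omega(1)}$, by (iii). The error term in (5) contributes $\tilde O(|\delta|d^{-1/2})$. The integral of the main term in (5) can be extended to $(0,\infty)$ at a cost of $d^{-\omega(1)}$. To evaluate it, we use
$$E_r(s,u)=\sum_{k=0}^{r/2}\frac{s^{r/2-k}}{(r/2-k)!}\frac{(-1)^ku^{2k}}{(2k)!},\qquad \Pi(\partial_s)\Big(\frac{s^je^s}{j!}\Big)\Big|_{s=0}=\frac{\Pi^{(j)}(1)}{j!}=\binom{1/2}j,$$
and $\int_0^\infty t^{2k-2}e^{-t^2/2}dt=\sqrt{\pi/2}\,(2k-3)!!$. The terms $k=0,1$ cancel between $x$ and $x'$. The other terms sum to $-\sqrt{2/\pi}\,\delta\,(F(x)-F(x'))/24$, as claimed. ∎

### B.2 Proof of Theorem 4

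**Step 0: good events.** Put $v=\hat V^\top\hat a/\sqrt{n_2n_3}$. With probability $1-O(1/d)$, all of the following hold.

- (a) All entries of $\hat W,\hat U,\hat V,\hat a$ have modulus at most $d$. The mean square entry of each of $\hat W,\hat V,\hat a$ lies in $[0.9,1.1]$.
- (b) $|v|\le2$, $|v_+|\ge1/2$, and $\sum_k|v_k|^3\le d/\sqrt{n_2}$.
- (c) The empirical law of the $n_3$ rows $(\hat V_l,\hat a_l)\in\mathbb R^{n_2+1}$ is within $C\sqrt{n_2/n_3}$ of their true law, on every intersection of four half-spaces.

Property (a) fails with probability at most $e^{-cd}$, by sub-Gaussian tails and Bernstein's inequality. For (b), condition on $\hat a$. The $v_k$ are then i.i.d. and symmetric, with variance $|\hat a|^2/(n_2n_3)$ and fourth moment $O(n_2^{-2})$. So Chebyshev's and Markov's inequalities apply. Property (c) is the uniform law of large numbers for a class of VC dimension $O(n_2)$ [Ver18, Section 8.3], combined with the bounded differences inequality.

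Call a step *accurate* if the expression in parentheses in (1) is within $S^{-5}$ of the population gradient. We will see that, on (a)–(c) and while all earlier steps are accurate, every single-sample gradient has norm at most $S^4$. Clipping is then inactive. There are at most $S^9$ parameters, so the conditional mean square error is at most $S^8/B+S^9\tau^2\le2S^{-11}$. By Markov's inequality, steps $0,\dots,T$ are all accurate except with probability $2(T+1)/S=O(1/d)$. From now on we assume all these events.

We use the rescaled parameters
$$\tilde\theta=(\vartheta,a),\qquad\vartheta=\Big(\frac WS,\frac{b_1}S,\frac US,\frac{b_2}{S^2},\frac VS,\frac{b_3}{S^3},\frac{b_4}{S^3}\Big).$$
By homogeneity, $N(x;\theta)=S^3N(x;\tilde\theta)$. The hidden layers at $\tilde\theta$ are $\tilde h_j=h_j/S^j$.

**Step 1: the first update.** At initialization, $|h_1|\le2S\sqrt d$. By (a), all entries of $U^0h_1$, and then all entries of $V^0h_2$, have modulus at most $\beta/2$. So, for every $x$, all entries of $h_2$ and $h_3$ lie in $[\beta/2,2\beta]$, and $-3<N<-1$. It follows that
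$$-\nabla L=\frac{1+f}2\,\nabla N.\tag{6}$$
All units in the second and third layers are active, so
$$\partial_{b_4}N=1,\qquad\nabla_{b_3}N=a^0,\qquad\nabla_{b_2}N=S^{-3}n_2^{1/4}v,\qquad\nabla_UN=S^{-3}n_2^{1/4}\,v\,h_1^\top.$$
The gradients in $a,V,W,b_1$ each contain a factor $h_3$, $h_2$ or $U^0$. Their norms are at most $C\beta S^4$. In particular, $|\nabla L|\le C$.

By Proposition 2(2), the term $f/2$ in (6) contributes an exponentially small amount to the updates of $b_4,b_3,b_2$ and $U$. Let $\bar h=\frac12\mathbb E_x\tilde h_1(x)$, computed at initialization. Since $\gamma_0=S^3$ and the step is accurate,
$$\|\tilde\theta^1-(\vartheta^\circ,a^0)\|\le n_2S^{-2},\qquad\vartheta^\circ=\Big(\frac{\hat W}{\sqrt{nd}},\ 0,\ n_2^{1/4}v\bar h^\top,\ 0,\ \frac{\hat V}{n_2^{1/4}\sqrt{n_3}},\ \frac{a^0}2,\ \frac12\Big).\tag{7}$$

Let $w_i=\hat W_i/\sqrt d$ and $c_d=\mathbb E(x_1)_+\in[c,1]$. Define
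$$H(x)=\bar h\cdot\tilde h_1(x)=\frac{c_d}{2n}\sum_{i=1}^n|w_i|\,(w_i\cdot x)_+\ \ge0.$$
At $\vartheta^\circ$, the second layer is $n_2^{1/4}v_+H(x)$. The third layer has entries
$$\tilde h_{3,l}(x)=n_3^{-1/2}\big(\lambda_lH(x)+\hat a_l/2\big)_+,\qquad\text{where }\lambda_l=\hat V_l\cdot v_+.\tag{8}$$

**Step 2: the feature $H$ determines the label.** In this step, probabilities are over $\hat W$ and $x$, without conditioning on Step 0. For fixed $x$, the variable $H(x)$ has mean $c_d\Phi(x)/4$ and variance at most $C/n$. Since $n\ge d^2/\delta^2$, it is within $|\delta|d^{-1/2}$ of its mean except with probability $C/d$.

Let $\nu=d^{-2/5}$. Call $x$ *good* if this deviation bound holds, $x\in\mathcal T$, and $\operatorname{dist}(F(x),\mathbb Z)>2\nu$. Let $p_{\rm bad}$ be the probability, given $\hat W$, that $x$ is not good. By Proposition 2(3),
$$\mathbb E\,p_{\rm bad}\le5\nu.\tag{9}$$
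By Proposition 1, there are a constant $c_0>0$ and an affine map $\hat F$, with slope of modulus $\Theta(1/|\delta|)$, such that every good $x$ satisfies
$$H(x)\in[2c_0,2],\qquad|\hat F(H(x))-F(x)|\le\nu.$$

Let $\mathrm{sq}(z)=(-1)^{\lfloor z\rfloor}$ when $\operatorname{dist}(z,\mathbb Z)\ge\nu$, and interpolate linearly elsewhere. Let $\Psi$ equal $\mathrm{sq}\circ\hat F$ on $[2c_0,2]$ and $1/2$ outside $(c_0,3)$, again with linear interpolation. Then $|\Psi|\le1$, and $\Psi(H(x))=f(x)$ for good $x$. The function $\Psi$ has $O(1/|\delta|)$ kinks and slopes $O(1/(|\delta|\nu))$. Therefore
$$\Psi(z)=\frac12+\sum_i\alpha_i(z-k_i)_+,\qquad k_i\in[c_0,3],\qquad\sum_i|\alpha_i|\le\frac C{\delta^2\nu}.\tag{10}$$

**Step 3: good output weights exist.** For $k\in[c_0,3]$ and a large constant $C_1$, let
$$J_k=\big\{l:\ \tfrac12\le-\hat a_l\le C_1,\quad 2k\lambda_l\le-\hat a_l\le2(k+\ell)\lambda_l\big\}.$$
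Once $v$ is fixed, these conditions on a row define an intersection of four half-spaces. We bound its probability for a fresh row.

The first condition has probability at least $c$, by symmetry and the Paley–Zygmund and Chebyshev inequalities. Given the last coordinate of the row, the second condition confines $\lambda$ to a subinterval of $[c,C]$ of length at least $c\ell$. By (b) and the Berry–Esseen theorem, this has probability at least $c\ell-Cd/\sqrt{n_2}$, and $d/\sqrt{n_2}\le|\delta|\ell=o(\ell)$. Property (c) holds for all such sets simultaneously, so the dependence of $v$ on the rows does not matter. We conclude that $|J_k|\ge c\ell n_3$ for every $k$.

Let $a^{(k)}$ have entries $\sqrt{n_3}/(|J_k|\lambda_l)$ for $l\in J_k$, and zero elsewhere. Then $|a^{(k)}|\le C\ell^{-1/2}$. By (8), $a^{(k)}\cdot\tilde h_3$ is an average of functions $(H-k')_+$ with $k'\in[k,k+\ell]$. So it is within $\ell$ of $(H-k)_+$. By (10), the vector $a^*=\sum_i\alpha_ia^{(k_i)}$ satisfies
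$$|a^*|\le\ell^{-3/2}\le\sqrt{n_2},\qquad\sup_x\big|N(x;\vartheta^\circ,a^*)-\Psi(H(x))\big|\le\frac{C\ell}{\delta^2\nu}\le\frac18.\tag{11}$$

**Step 4: the hidden layers stay close to $\vartheta^\circ$.** Suppose that $\|\vartheta-\vartheta^\circ\|\le1$. The three matrices in $\vartheta$ then have norms at most $C$, $Cn_2^{1/4}$ and $Cn_2^{1/4}$, and the biases have norm at most $C$. Since $C\sqrt{dn_2}\le n_2$, we get
$$|\tilde h_3|\le n_2,\qquad\|\nabla_\vartheta N(x;\vartheta,a)\|\le n_2(1+|a|).\tag{12}$$
The second bound is also a Lipschitz bound in $\vartheta$ on this ball.

Let $I_t(x)$ be the indicator of the event $f(x)N(x;\tilde\theta^t)<S^{-3}$. Consider a coordinate with $\theta_p=S^j\tilde\theta_p$. For $t\ge1$, the population update of $\tilde\theta_p$ is
$$\eta S^{-2j}\,\mathbb E_x\big[I_tf\,\partial_pN(x;\tilde\theta^t)\big].$$
Here $j=0$ for the coordinates of $a$, and $j\ge1$ for those of $\vartheta$. An accurate step adds an error of norm at most $\eta S^{-8}$. By (7), (12) and induction, for all $1\le t\le T+1$,
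$$|a^t|\le2+2\eta n_2T\le T,\qquad\|\vartheta^t-\vartheta^\circ\|\le(n_2+T^2)S^{-2}\le1/S.$$
In the original coordinates, single-sample gradients thus have norm at most $S^3n_2(2+T)\le S^4$, as required in Step 0.

By (11) and (12), the function $N^*_t(x)=N(x;\vartheta^t,a^*)$ is within $1/4$ of $\Psi(H(x))$ for every $x$.

**Step 5: the perceptron argument.** With $\tilde h_3$ evaluated at $\vartheta^t$, we have $(a^t-a^*)\cdot\tilde h_3=N(x;\tilde\theta^t)-N^*_t(x)$. Expanding the square gives
$$|a^{t+1}-a^*|^2\le|a^t-a^*|^2+2\eta\,\mathbb E_x\Big[I_tf\,\big(N(x;\tilde\theta^t)-N_t^*(x)\big)\Big]+\frac{C\eta}{n_2}.$$
When $I_t=1$, we have $fN(x;\tilde\theta^t)\le1/4$. Also, $fN_t^*\ge3/4$ for good $x$, and $fN_t^*\ge-5/4$ for all $x$. So the expectation is at most $-\frac12\mathbb E_xI_t+2p_{\rm bad}$. Summing over $t$ gives
$$\frac1T\sum_{t=1}^T\mathbb E_xI_t\le4p_{\rm bad}+\frac{|a^1-a^*|^2}{\eta T}+\frac C{n_2}\le4p_{\rm bad}+\frac{C'}{n_2}.$$
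Every input with $fN\le0$ has $I_t=1$. By (9) and Step 0, the average error is at most $20\nu+O(1/d)\le d^{-1/3}$. ∎

### B.3 Proof of Remark 1

The gradient alignment is the expected squared distance, at initialization, between the population gradients for true labels and for random labels. Equation (6) uses only (a), and holds for either value of the label. So, on (a), the difference between these gradients is $-\frac12\mathbb E_x[f\nabla N]$.

On (a), the upper layers are affine in $h_1$. Each coordinate of $\nabla N$ is therefore a linear combination of the functions $1$, $(w_i\cdot x)_+$, $\mathbf 1[w_i\cdot x>0]$ and $x_j\mathbf 1[w_i\cdot x>0]$, with polynomially bounded coefficients. By Proposition 2(2), the difference has norm $e^{-\Omega(d)}$. The complement of (a) has probability at most $e^{-cd}$, and the gradient has polynomially bounded fourth moment. By Cauchy–Schwarz, the complement also contributes $e^{-\Omega(d)}$. ∎

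## C Proofs for Section 5

### C.1 Proof of Theorem 5

Fix any $O_1,\dots,O_D\in\mathcal K$. For an orthogonal matrix $O$, substitute $WO$ for $W$ and $O^{-1}x$ for $x$. This turns a run on $f$ into a run on $f\circ O$. It preserves gradient norms and the laws of the inputs, the initialization and the noise. So the accuracy is the same for all targets $f^s$, and we may average over $s$.

Suppose first that all training labels are replaced by independent random signs. Then $\theta^T$ is independent of $s$. By Proposition 2(1), the average accuracy is at most $\frac12+\varepsilon_d$. It remains to show that this replacement changes the law of $\theta^T$ by at most $\varepsilon_dAT/\tau$ in total variation, on average over $s$.

Let $B$ be finite. Replace the $TB$ labels one at a time, starting with the earliest. Consider two consecutive hybrids, which differ in one sample of batch $t$. In both, $\theta^t$ has the same law, and this law does not depend on $s$. Fix $\theta^t$, and let $g(x,y)$ be the clipped gradient. Given $s$, the rest of the run is the same randomized function of $g(x,y)/B+Z^t$ in both hybrids.

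Let $\omega$ be the density of $Z^t$. At a point $z$, the two densities of $g(x,y)/B+Z^t$ differ by $\langle f^s,\phi_z\rangle$, where
$$\phi_z(x)=\tfrac12\big[\omega(z-g(x,1)/B)-\omega(z-g(x,-1)/B)\big].$$
We have $\int(\omega(z-u)-\omega(z))^2/\omega(z)\,dz=e^{|u|^2/\tau^2}-1$. So Proposition 2(1) and Cauchy–Schwarz give
$$\mathbb E_s\int|\langle f^s,\phi_z\rangle|\,dz\le\varepsilon_d\Big(\int\frac{\|\phi_z\|^2}{\omega(z)}dz\Big)^{1/2}\le\varepsilon_d\sqrt{e^{A^2/(B\tau)^2}-1}\le\frac{2\varepsilon_dA}{B\tau}.$$
The total variation distance is half of this. Summing over the $TB$ samples proves the claim.

For $B=\infty$, replace one step at a time. We then compare two Gaussians whose means differ by
$$\Delta_s=\mathbb E_x\big[f^s(x)\,(g(x,1)-g(x,-1))/2\big].$$
Their total variation distance is at most $|\Delta_s|/(2\tau)$. Proposition 2(1), applied to each coordinate, gives $\mathbb E_s|\Delta_s|^2\le\varepsilon_d^2A^2$. Summing over the $T$ steps proves the claim. ∎

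### C.2 Proof of Theorem 6

Suppose that a learner uses $m\le d^{C_0}$ samples and has advantage at least $d^{-C_0}$, for infinitely many $d$. The joint law of (2) and the labels is the same for $f$ and for every rotation of $f$. So the learner has this advantage on every rotation.

Let $k=\lfloor\sqrt D\rfloor$, and choose disjoint groups $I_1,\dots,I_k$ of $k$ triples each. Fix $O\in\mathcal K$. For $s\in\{0,1\}^k$, let $R_s$ apply $O$ to every triple of each group $I_i$ with $s_i=1$. The value of $F(R_sx)$ is then exactly affine in the secret:
$$F(R_sx)=F(x)+\sum_{i=1}^ks_iY_i(x),\qquad Y_i(x)=\sum_{l\in I_i}\big(F(Ox_{[l]})-F(x_{[l]})\big).\tag{13}$$

Take $q$ from the assumption, for a large constant $K$. Set $\alpha_i(x)=\lfloor qY_i(x)/2\rfloor\bmod q$. Given $\mathcal R$, these variables are independent. By (3) and Lemma 2, outside an event for $\mathcal R$ of probability $e^{-\Omega(k)}$, each of them takes every value with probability $1/q\pm e^{-\Omega(k)}$.

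We convert a challenge sample $(\alpha,b)$ into an example $(x,y)$ as follows.

1. Draw $x$ uniformly from $\mathbb S$.
2. For each $i$, redraw the directions of the triples in $I_i$ until $\alpha_i(x)=\alpha_i$. Stop after at most $kq$ attempts.
3. Set $y=(-1)^{\lfloor F(x)+2b/q\rfloor}$.

Since $\alpha$ is uniform, the resulting pair $(\alpha,x)$ is within total variation $e^{-\Omega(k)}$ of $(\alpha(x),x)$ with $x$ uniform.

Convert $m+1$ samples, draw $W^0$, and run the learner. Accept if it predicts the last label. Carrying out these operations with polynomially many digits changes the acceptance probability negligibly.

If the challenge is uniform, the last $b$ is independent of the learner's input and of the test point. Given these, the last label takes each value with probability at most $\frac12+\frac1q$. So we accept with probability at most $\frac12+k^{-K}$.

If $b=\alpha\cdot s+e$, then (13) shows that, modulo 2, the numbers $F(x)+2b/q$ and $F(R_sx)$ differ by at most $2(k+|e|)/q$. This is at most $4k^{1-K}$, except with negligible probability. By Proposition 2(3), we have $y=f(R_sx)$ except with probability $8k^{1-K}+k^{-\omega(1)}$. So we accept with probability at least
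$$\tfrac12+d^{-C_0}-8(m+1)k^{1-K}-k^{-\omega(1)}.$$
Since $d=\Theta(k^2)$, a large enough $K$ gives an inverse-polynomial distinguishing advantage. This contradicts the assumption. ∎

### C.3 Proof of Corollary 1

Put $\epsilon=(1+\sigma^2)^{-1/2}$, so that $\xi=\epsilon R+\sqrt{1-\epsilon^2}\,G$. Compare $\xi$ with the standard Gaussian $\epsilon G'+\sqrt{1-\epsilon^2}\,G$, where $G'$ is an independent copy of $G$. The first three moments of $R$ and $G'$ agree. The binomial theorem gives $\Delta_4=-2\epsilon^4$ and, for even $k$,
$$|\Delta_k|\le\epsilon^4\,\mathbb E(G+G')^k\le\epsilon^4(2k)^{k/2}.$$
So $\mu_\sigma$ is a $(4,-2\epsilon^4,M)$-law for every $M\ge2$. If $\sigma\le\mathrm{poly}(d)$, then $2\epsilon^4\ge d^{-M}$ for some constant $M$. This proves part 1.

For part 2, let $\mathsf h_k$ be the orthonormal Hermite polynomials. We have $\mathbb E\mathsf h_k(\xi)=\epsilon^k\mathbb E\mathsf h_k(R)$. This vanishes for $k=1,2,3$, and Cramér's inequality gives $\sup_k|\mathsf h_k(\pm1)|\le C$. Since $\epsilon^2\le1/2$,
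$$\mathrm{KL}(\mu_\sigma\,\|\,\mathcal N(0,1))\le\chi^2(\mu_\sigma\,\|\,\mathcal N(0,1))=\sum_{k\ge4}\big(\mathbb E\mathsf h_k(\xi)\big)^2\le C\sigma^{-8}.$$
By tensorization and Pinsker's inequality, $W^0$ is within total variation $C\sqrt{nd}/\sigma^4$ of a Gaussian matrix. Now apply Theorem 5. ∎

### C.4 Proof of Proposition 3

Let $\Sigma=W_1^\top W_1$ and $\epsilon=\|\Sigma-I\|_F$. Then $\mathbb E\epsilon^2\le Cd^2/m$. Condition on $W_1$, and suppose that $\epsilon\le1/2$. We compare the process $(W_2^tW_1,\psi^t)$ with the original process $(W^t,\psi^t)$.

The rows of the initial matrix, and the rows of each noise matrix, are still independent Gaussians. Their covariance is multiplied by $\Sigma$. This costs at most $Cn\epsilon^2$ in relative entropy at initialization, and the same amount at each step.

A gradient $ux^\top$ in $W$ becomes the gradient $u(W_1x)^\top$ in $W_2$, which moves the product in the direction $ux^\top\Sigma$. Its norm changes by a factor $1+O(\epsilon)$, and hence so does the clipping factor. For the same state and batch, the two averages of clipped gradients therefore differ by at most $C\epsilon A$. This costs at most $C\epsilon^2A^2/\tau^2$ per step.

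By the chain rule and Pinsker's inequality, the two processes are within total variation
$$C\epsilon\sqrt{(T+1)(n+A^2/\tau^2)}.$$
For $\epsilon>1/2$ this bound is trivial. Taking the expectation over $W_1$ completes the proof. ∎
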